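# Bandwidth selection for circular data: the densities at which the root-*n* barrier can be broken

Claude

*Autonomous unpublished manuscript*

**Abstract**

The best known bandwidth selectors for circular kernel density estimation have relative error of order $n^{-1/2}$, the rate known to be optimal for linear data. We determine where this rate can be improved. Among nonuniform, twice continuously differentiable circular densities, the information bound for bandwidth selection vanishes exactly at the periodic quartic $30x^2(1-x)^2$, its rotations and its $d$-fold repetitions. On the line it never vanishes at a density of this smoothness. For a class of densities with known Hölder smoothness $s>17/4$ away from finitely many nondegenerate zeros, we construct one selector that is efficient at the ordinary densities and has relative error $O(n^{-4(s-2)/(4s+1)})$ at the exceptional ones. This rate, whose exponent tends to one as $s$ grows, is locally minimax in the class. When the zeros may be lifted by small smooth perturbations, we find the local minimax rate as well, and it is still $o(n^{-1/2})$. We also bound the information constant from below in terms of the chi-square distance to uniformity, sharply for every finite positive value of that distance.

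KEYWORDS: Circular data; Bandwidth selection; Information bound; Local minimax rate; Bernoulli polynomial.

AMS 2010 SUBJECT CLASSIFICATIONS: 62G07, 62G20

## 1 Introduction

Let $X_1,\dots,X_n$ be independent angles with a common unknown density $f$. We measure angles in turns, so that the circle is $\mathbb T=\mathbb R/\mathbb Z$. Functions on $\mathbb T$ are identified with periodic functions on $\mathbb R$, smoothness always refers to the periodic function, and their integrals are taken over one period. A kernel estimator of $f$ has the form

$$\hat f(x;h)=\frac1n\sum_{i=1}^n\delta_h(x-X_i),\tag{1}$$

where $\delta_h$ is the density proportional to $K(y/h)$ on $[-1/2,1/2[$, or a kernel of the type studied by Hall, Watson, and Cabrera (1987). For the usual nonnegative kernels and a nonuniform $f$ with Hölder continuous second derivative, Tenreiro (2022, Theorems 5 and 6) shows that the leading terms of the mean integrated squared error (MISE) are minimised by

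$$h^*(f)=c_K\,\theta(f)^{-1/5}n^{-1/5},\qquad \theta(f)=\int (f'')^2,\tag{2}$$

where $c_K$ depends only on the kernel. A selector $\hat h$ is judged by its relative error $\hat h/h^*(f)-1$.

For circular data, Tsuruta and Sagae (2020) obtain the relative rates $n^{-1/10}$ for cross-validation and $n^{-5/14}$ for a direct plug-in rule, and Ameijeiras-Alonso (2024) develops rules of Sheather–Jones type. Tenreiro (2022, Theorem 7) estimates $\theta(f)$ by the Fourier series method of Laurent (1997). For densities with smoothness greater than $9/2$, he proves that $\sqrt n(\hat h/h^*-1)$ is asymptotically normal with variance

$$\frac4{25}\,\frac{\operatorname{Var}f^{(4)}(X_1)}{\theta(f)^2}.\tag{3}$$

For linear data, Hall and Marron (1991) show that no amount of smoothness allows a rate better than $n^{-1/2}$, and Fan and Marron (1992) show that (3) is the best possible constant. It is natural to expect the same on the circle.

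However, a density on the line can be dilated, which changes $h^*$ in proportion, whereas the circle has no dilations. Consider the periodic density

$$b(x)=30x^2(1-x)^2,\qquad 0\le x\le1,$$

which equals $1+30B_4(x)$, where $B_4$ is the fourth Bernoulli polynomial. Its second derivative is Lipschitz on $\mathbb T$, so (2) applies to it. Its third derivative has slope $720$ and a jump of $-720$ at the origin. Integration by parts therefore gives, for every density $f\in C^2(\mathbb T)$,

$$\theta(f)=720-1440f(0)+\theta(f-b).\tag{4}$$

The only linear term in (4) is located at the point where $b$ vanishes, and hence where the sampling noise is smallest. We call the functions $b(d(x-\mu))$, with $d\in\mathbb N$ and $\mu\in\mathbb T$, the *Bernoulli densities*.

We pursue two questions. The first is how small the information bound for bandwidth selection can be. We show that, among nonuniform $C^2$ densities, it vanishes at the Bernoulli densities and nowhere else, and we give a sharp lower bound for it in terms of the distance to uniformity. The second question is what rate replaces $n^{-1/2}$ at the exceptional densities. A fast rate at a single density would mean little, since it can always be produced by superefficiency (see Brown, Low, and Zhao 1997). We therefore prove an expansion that holds uniformly over a nonparametric class, together with matching local minimax lower bounds. To our knowledge, no faster than root-$n$ local minimax rate has been established before for this problem.

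Several ingredients are known. A single quartic arch is the smoothest density on a given interval (Terrell and Scott 1985), and $B_4$ is the reproducing kernel of periodic cubic splines up to a constant (Wahba 1990, ch. 2). The exponent $4(s-2)/(4s+1)$ is due to Bickel and Ritov (1988), for whom it is the slower than root-$n$ rate that prevails when $s<17/4$. The functional $\int f^2$ degenerates in a similar way at the uniform density, a fact that underlies minimax tests of uniformity (Ingster 1987). That case is of no use here, because $h^*$ is then infinite.

Section 2 studies the information bound. The selector is introduced in Section 3, and its optimality is established in Section 4. Section 5 contains some conclusions, and the proofs are collected in Section 6.

## 2 The information bound

### 2.1 The exceptional densities

For a set $\mathcal A$ of nonuniform densities, the minimax relative error is

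$$R_n(\mathcal A)=\inf_{\hat h}\sup_{f\in\mathcal A}\Big\{\mathrm E_f\big(\hat h/h^*(f)-1\big)^2\Big\}^{1/2},$$

where the infimum is over all measurable functions of the sample.

Given a nonuniform density $f\in C^2$, let $\mathcal U(f)$ be the set of nonzero $C^\infty$ functions $u$ with $\int u=0$ and with compact support in $\{f>0\}$. We define

$$\sigma^2(f;u)=\frac{4}{25\,\theta(f)^2}\,\frac{\big(\int f''u''\big)^2}{\int u^2/f},\qquad \sigma^2(f)=\sup_{u\in\mathcal U(f)}\sigma^2(f;u).$$

This definition needs only two derivatives. It agrees with (3) for the smooth densities of Tenreiro (2022), and more generally for those of Section 3.

**Theorem 1.** *Let $f\in C^2(\mathbb T)$ be a nonuniform density.*

*a) For every $u\in\mathcal U(f)$,*

$$\liminf_{n\to\infty}\ nR_n^2\big(\{f+tu:|t|\le n^{-1/2}\log n\}\big)\ge\sigma^2(f;u).$$

*b) We have $\sigma(f)=0$ if and only if $f$ is a Bernoulli density.*

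*c) If instead $f\in C^2(\mathbb R)$ is a density on the line with $\theta(f)<\infty$, then a) holds and $\sigma(f)>0$.*

Thus, outside the Bernoulli family, a smooth one-parameter submodel already rules out any rate faster than $n^{-1/2}$.

### 2.2 A sharp inequality

On the circle, mixing with the uniform density takes over the role of dilation. The Fisher information of that path is

$$\chi^2(f)=\int\frac{(1-f)^2}{f}=\int\frac1f-1.$$

This gives the inequality below. The substance of the theorem is that the inequality cannot be improved at any distance from uniformity.

**Theorem 2.** *Every nonuniform density $f\in C^2(\mathbb T)$ satisfies*

$$\sigma^2(f)\ge\frac{4}{25\,\chi^2(f)}.\tag{5}$$

*For each $\tau\in\,]0,\infty[$ there is a positive, symmetric, unimodal $C^\infty$ density $f_\tau$ with $\chi^2(f_\tau)=\tau$ for which equality holds. These densities can be chosen so that $f_\tau\to b$ in $C^2(\mathbb T)$ as $\tau\to\infty$.*

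## 3 A Fourier series-based selector with a piecewise smooth pilot

Fix $s=p+\alpha>17/4$, with $p\in\mathbb N$ and $\alpha\in\,]0,1]$. For an open interval $I$ we write

$$\|v\|_{s,I}=\max_{0\le j\le p}\sup_I|v^{(j)}|+\sup_{x\ne y\in I}\frac{|v^{(p)}(x)-v^{(p)}(y)|}{|x-y|^\alpha},$$

which is taken to be infinite if $v$ is not $p$ times differentiable on $I$. For $M\ge2$, let $\mathcal F_s(M)$ be the set of densities $f\in C^2(\mathbb T)$ that have a finite, possibly empty, set of *knots* $Z_f\subset\mathbb T$ such that

(F.1) $\|f\|_{s,I}\le M$, for every open interval $I$ that contains no knot;

(F.2) $f(z)=0$ and $f''(z)\ge1/M$, for all $z\in Z_f$;

(F.3) $\theta(f)\ge1/M$.

Each nonuniform density of Hölder smoothness $s$, and each Bernoulli density, belongs to $\mathcal F_s(M)$ for large $M$. From now on $f^{(4)}$ is the ordinary derivative, which exists off the knots.

Put $e_k(x)=e^{-2\pi\mathrm ikx}$ and $f_k=\int fe_k$, and let

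$$w_n=\Big(\frac{\log n}{n}\Big)^{1/(2s+1)},\qquad m=\big\lceil n^{2/(4s+1)}\big\rceil,\qquad r_n=n^{-4(s-2)/(4s+1)}.$$

Since $s>17/4$, we have $r_n=o(n^{-1/2})$. For a density $g$ and a set $S$ of $N$ indices, define

$$U(g,S)=\frac1{N(N-1)}\sum_{i\ne j\in S}\ \sum_{|k|\le m}(2\pi k)^4\big(e_k(X_i)-g_k\big)\overline{\big(e_k(X_j)-g_k\big)}.\tag{6}$$

When $g$ is uniform, (6) is the estimator of $\theta(f)$ in Tenreiro (2022, eq. 30). At $f=b$ its root mean squared error is at least of order $n^{-2/5}$ for every deterministic truncation point (see the end of Section 6). We therefore centre it at a pilot density that accounts for the knots, in the manner of the quadratic corrections of Robins, Li, Tchetgen, and van der Vaart (2009):

$$T(g,S)=\frac2N\sum_{i\in S}g^{(4)}(X_i)-\theta(g)+U(g,S).$$

Fix a sequence in $\mathcal F_s(M)$ that is dense for the supremum norm. Split the indices into sets $S_1,S_2$ of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$, with empirical measures $Q_1,Q_2$. The pilot $\hat g_j$ is the first term $g$ of the sequence that minimises, up to $1/n$, the distance

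$$\sup\Big\{\Big|Q_j(B)-\int_Bg\Big|:\ B\text{ an arc of length at most }w_n\Big\}.$$

Our selector is

$$\hat h=c_K\max\Big(T,\frac1{2M}\Big)^{-1/5}n^{-1/5},\qquad T=\frac{n_1}nT(\hat g_2,S_1)+\frac{n_2}nT(\hat g_1,S_2).\tag{7}$$

It depends on $s$ and $M$. It uses no knowledge of the knots and gives no special status to the Bernoulli densities.

**Theorem 3.** *Let $s>17/4$ and $M\ge2$. For $f\in\mathcal F_s(M)$, the constant $\sigma^2(f)$ is given by (3). Moreover, the following bounds hold for all large $n$, uniformly in $f\in\mathcal F_s(M)$.*

*a) We have*

$$\mathrm E_f\bigg(\frac{\hat h}{h^*(f)}-1+\frac{2}{5n}\sum_{i=1}^n\Big(\frac{f^{(4)}(X_i)}{\theta(f)}-1\Big)\bigg)^2\le Cr_n^2,$$

*and consequently*

$$\Big\{\mathrm E_f\big(\hat h/h^*(f)-1\big)^2\Big\}^{1/2}\le\sigma(f)\,n^{-1/2}+Cr_n.\tag{8}$$

*b) Let $\delta_h(y)=K(y/h)/h$ in (1), where $K$ is a bounded symmetric density supported in $[-1,1]$. Let $h_{\rm MISE}(f)$ minimise the exact MISE over $]0,1/2]$, and put $\tilde h=\hat h\,h_{\rm MISE}(\hat g_1)/h^*(\hat g_1)$. Then*

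$$\mathrm E_f\bigg(\frac{\tilde h}{h_{\rm MISE}(f)}-\frac{\hat h}{h^*(f)}\bigg)^2\le Cn^{-4/5}w_n^{2s-5}=o(n^{-1}).$$

By part a), $\hat h$ has the same normal limit as Tenreiro's selector at the smooth densities of the class. At a Bernoulli density its error is $O(r_n)$, which is $O(n^{-4/7})$ for $s=5$ and $O(n^{-4/5})$ for $s=11$. Part b) shows that the root-$n$ barrier is also broken there when the target is the exact optimal bandwidth.

## 4 Local minimax rates

We now show that neither term of (8) can be improved. We write $a_n\asymp b_n$ when $a_n/b_n$ stays between two positive constants for large $n$.

**Theorem 4.** *Let $s>17/4$ and $f_0\in\mathcal F_s(M_0)$, with $M_0<M$. Let $\varepsilon_n\to0$ with $\varepsilon_n\ge n^{-2s/(4s+1)}$, and put*

$$\mathcal N_n=\{f\in\mathcal F_s(M):\|f-f_0\|_\infty\le\varepsilon_n\}.$$

*a) If $f_0$ is not a Bernoulli density, then $\sqrt n\,R_n(\mathcal N_n)\to\sigma(f_0)>0$.*

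*b) If $f_0$ is a Bernoulli density, then*

$$R_n(\mathcal N_n)\asymp r_n+\varepsilon_n^{1-4/s}n^{-1/2}=o(n^{-1/2}).$$

*In particular, $R_n(\mathcal N_n)\asymp r_n$ when $\varepsilon_n=w_n^s$.*

*The selector (7) attains the limit in a) and the rate in b).*

The radius $w_n^s$ is the natural one, being the accuracy with which a density of smoothness $s$ can be estimated in the supremum norm.

By (F.2), the members of $\mathcal F_s(M)$ vanish at their knots, which makes the linear term in (4) negligible. The last theorem drops this constraint and allows all small smooth perturbations. It also applies to every $C^2$ centre.

**Theorem 5.** *Let $s>17/4$, let $f_0\in C^2(\mathbb T)$ be a nonuniform density, and let $\mathcal A_n$ be the set of all densities $f$ with $\|f-f_0\|_{s,\mathbb R}\le1$ and $\|f-f_0\|_\infty\le w_n^s$. Then $R_n(\mathcal A_n)=o(n^{-1/2})$ if and only if $f_0$ is a Bernoulli density, in which case*

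$$R_n(\mathcal A_n)\asymp r_n+w_n^{s/4}n^{-1/2}.$$

As $s$ grows, the exponent of this rate tends to $5/8$, whereas that of $r_n$ tends to $1$. The size of the gain thus differs between the two models, but the densities at which it occurs are the same.

## 5 Conclusions

For the smooth densities to which it applies, the limit theorem of Tenreiro (2022) gives the best possible rate and constant. Among nonuniform $C^2$ circular densities, the root-$n$ barrier has exactly one family of exceptions, and this family has no counterpart on the line. Within $\mathcal F_s(M)$, a single selector attains the faster optimal rate at these densities without losing efficiency elsewhere.

The gain concerns the accuracy of the bandwidth, and the order $n^{-4/5}$ of the MISE is unchanged. The selector (7) is a theoretical construction. We have not studied its computation, or adaptation to unknown $s$ and $M$.

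## 6 Proofs

Throughout, $n$ is large, and $c,C$ are positive constants that may change from line to line. They do not depend on $n$, or on densities that range over the class under consideration.

We use one standard bound several times. Let $f_t=f_0+tu$ be nonuniform densities, positive on the support of $u$, for $t$ in a closed interval of length $2\delta$. Suppose that $\int u^2/f_t\le\bar I$ on that interval, and put $\psi(t)=h^*(f_t)/h^*(f_0)$. The van Trees inequality with the squared cosine prior (Gill and Levit 1995) shows that every estimator of $\psi(t)$ has maximal mean squared error at least $\min(\psi')^2/(n\bar I+\pi^2/\delta^2)$. Hence

$$R_n^2(\{f_t\})\ge\frac{\min(\psi')^2}{\max\psi^2\,\big(n\bar I+\pi^2/\delta^2\big)}.\tag{9}$$

**Proof of Theorem 1:** For a), apply (9) with $\delta=n^{-1/2}\log n$. Uniformly on the interval, $\psi\to1$, $\psi'\to-2\int f''u''/(5\theta(f))$ and $\int u^2/f_t\to\int u^2/f$, while $\delta^{-2}=o(n)$. This argument is also valid on the line.

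Let $\Omega=\{f>0\}$. We have $\sigma(f)=0$ if and only if the linear form $u\mapsto\int f''u''$ on $C_c^\infty(\Omega)$ vanishes whenever $\int u=0$. Equivalently, $f^{(4)}=\beta$ on $\Omega$ in the sense of distributions, with the same constant $\beta$ on all components. The Bernoulli densities have this property.

Conversely, assume that $f$ has it. If $\Omega=\mathbb T$, periodicity forces $f$ to be uniform, which is excluded. On the line, $\Omega$ has no unbounded component, because a nonzero polynomial is not integrable on a half-line. In both settings, then, every component is a bounded interval $]a,a+\ell[$, and $f=f'=0$ at its endpoints. On this interval

$$f(x)=\frac\beta{24}(x-a)^2(a+\ell-x)^2,$$

so that $\beta>0$ and $f''(a)=f''(a+\ell)=\beta\ell^2/12>0$.

Since $f''$ is continuous, $f$ is positive immediately beyond each endpoint, and the adjacent components also have length $\ell$. By induction, $f$ is $\ell$-periodic on $\mathbb R$, with zero set $a+\ell\mathbb Z$. On the line this contradicts integrability, which proves c). On the circle, $1/\ell$ must be an integer $d$, and $\int f=1$ gives $f(x)=b(d(x-a))$. ∎

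**Proof of Theorem 2:** We may assume that $\chi^2(f)<\infty$. Then $f>0$, because $1/f$ is not integrable near a zero of a nonnegative $C^2$ function. Approximating $f-1$ in $C^2$ by members of $\mathcal U(f)$, we obtain (5).

Suppose next that a positive nonuniform density solves

$$f^{(4)}=\beta\Big(\int\frac1f-\frac1f\Big)\tag{10}$$

for some $\beta>0$. Then $f\in C^\infty$ and $\theta(f)=\int ff^{(4)}=\beta\chi^2(f)$. For $u\in\mathcal U(f)$ we have $\int f''u''=\beta\int u(f-1)/f$, whose square is at most $\beta^2\chi^2(f)\int u^2/f$. Hence equality holds in (5). It remains to solve (10) with $\chi^2(f)=\tau$.

Put $\zeta(x)=-\cos2\pi x$. Since $b'(x)=60x(1-x)(1-2x)$, there are constants $0<c_1<c_2$ with $c_1\zeta'\le b'\le c_2\zeta'$ on $[0,1/2]$. Both $b$ and $\zeta$ are even, so $b=\Phi\circ\zeta$ with $c_1\le\Phi'\le c_2$. For $x,t\in[0,1/2]$, it follows that $b(x+t)-b(x-t)$ lies between $c_1$ and $c_2$ times

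$$\zeta(x+t)-\zeta(x-t)=2\sin(2\pi x)\sin(2\pi t).$$

Let $\kappa=c_2/c_1$, and let $\mathcal Y$ be the set of even Lipschitz functions $y$ on $\mathbb T$ such that

$$\int y=0,\qquad y(0)=-1,\qquad \kappa^{-1}\zeta'\le y'\le\kappa\zeta'\ \text{ a.e. on }[0,1/2].$$

This set contains $\zeta$, and it is convex and compact in $C(\mathbb T)$.

For $y\in\mathcal Y$, the function $\lambda\mapsto\int(1+\lambda y)^{-1}$ is strictly convex on $[0,1[$, with value $1$ and derivative $0$ at the origin. It tends to infinity as $\lambda\to1$, by Fatou's lemma and the inequality $1+y\le\kappa(1+\zeta)$. It therefore equals $1+\tau$ at a unique point $\lambda(y)$, which depends continuously on $y$ by strict monotonicity.

Put $q=1/(1+\lambda(y)y)$ and $G=b*q-\int q$. The function $q$ is even, and strictly decreasing on $[0,1/2]$. Since

$$G'(x)=\int_0^{1/2}\{b(x+t)-b(x-t)\}\,(-q'(t))\,dt,$$

there is $A>0$ such that $c_1A\zeta'\le G'\le c_2A\zeta'$ on $[0,1/2]$. As $G$ is even with integral zero, and $\int(1+\zeta)=1$, we get

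$$-G(0)=\int(G-G(0))\in[c_1A,c_2A].$$

Thus $y\mapsto-G/G(0)$ maps $\mathcal Y$ continuously into itself, and Schauder's theorem gives a fixed point $y$.

The density $f_\tau=1+\lambda(y)y$ is positive, symmetric and unimodal, with $\chi^2(f_\tau)=\tau$. The distributional fourth derivative of $b$ is $720$ minus $720$ times the unit mass at $0$. Hence $G^{(4)}=720(\int q-q)$, and since $q=1/f_\tau$, this is (10).

Finally, in terms of the density $\nu_\tau=q/(1+\tau)$,

$$f_\tau=1+\lambda\,\frac{b*\nu_\tau-1}{1-b*\nu_\tau(0)}.$$

Let $\tau\to\infty$. The inequality $1+\tau\le1/(1-\lambda)$ gives $\lambda\to1$. The inequality $f_\tau\ge\lambda\kappa^{-1}(1+\zeta)$ then shows that $\nu_\tau$ converges weakly to the unit mass at $0$. Therefore $f_\tau\to b$ in $C^2$. ∎

We next record some properties of $g\in\mathcal F_s(M)$. The function $g''$ is $M$-Lipschitz, and $g=g'=0$ at each knot. Hence $g''\ge1/(2M)$ within distance $\rho=1/(2M^2)$ of a knot, and distinct knots are more than $\rho$ apart.

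Let $J_g(z)=g'''(z+)-g'''(z-)$, so that $|J_g(z)|\le2M$. Two integrations by parts give

$$\int g''u''=\int g^{(4)}u+\sum_{z\in Z_g}J_g(z)u(z),\qquad u\in C^2(\mathbb T).\tag{11}$$

Taking $u=g$ and $u=e_k$, we obtain

$$\theta(g)=\int gg^{(4)},\qquad |g_k|\le Ck^{-4}\quad(k\neq0).\tag{12}$$

The following lemma is the main step. It shows that misplaced, missing or spurious knots in a pilot density have only a negligible effect.

**Lemma 1.** *Let $f,g\in\mathcal F_s(M)$, $v=f-g$ and $0<w<\rho/2$. Assume that $|\int_Bv|\le Aw^{s+1}$ for all intervals $B$ of length at most $w$. Then, with $C$ depending only on $s$, $M$ and $A$:*

*a) $\|v''\|_\infty\le Cw^{s-2}$;*

*b) $\int f\,(v^{(4)})^2\le Cw^{2s-8}$;*

*c) $\sum_{z\in Z_g}|J_g(z)|f(z)\le Cw^{2s-3}$;*

*d) $\sum_{|k|>N}k^4|v_k|^2\le C\big(N^{4-2s}+w^{2s-4}/N\big)$, for all $N\ge1$.*

**Proof:** Let $I$ be an open interval of length $w$ containing no knot of $f$ or $g$, and let $\Pi$ be the Taylor polynomial of degree $p$ of $v$ at its midpoint. On $I$ we have $|v^{(j)}-\Pi^{(j)}|\le Cw^{s-j}$ for $j\le p$. In particular, $\sup_{B\subset I}|\int_B\Pi|\le Cw^{s+1}$. After rescaling $I$ to unit length, this supremum is a norm on the polynomials of degree at most $p$. Equivalence of norms gives

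$$|v^{(j)}|\le Cw^{s-j},\qquad 0\le j\le p,\tag{13}$$

on $I$.

Call a component of the complement of $Z_f\cup Z_g$ in $\mathbb R$ *long* if its length is at least $w$, and *short* otherwise. Then (13) holds on all long components. Because $2w<\rho$, a short component has one endpoint $z'\in Z_f$ and one endpoint $z\in Z_g$, and both neighbouring components are long. By continuity, (13) holds at $z$ for $j\le2$. As $f'(z')=g'(z)=0$, the length $\eta$ of the short component satisfies

$$\frac{\eta}{2M}\le|f'(z)|=|v'(z)|\le Cw^{s-1}.$$

On the closure of this component we therefore have

$$|v''|\le Cw^{s-2}+2M\eta\le Cw^{s-2},\qquad f\le M\eta^2\le Cw^{2s-2}.$$

The first bound proves a). The second, together with $|v^{(4)}|\le2M$ and (13), proves b).

For c), let $z\in Z_g$. There are three cases.

- If $z\in Z_f$, then $f(z)=0$.
- If $z$ is an endpoint of a short component, then $f(z)\le Cw^{2s-2}$ and $|J_g(z)|\le2M$.
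- Otherwise, $f'''$ is continuous at $z$ and (13) holds on both sides of $z$. Hence $|J_g(z)|\le Cw^{s-3}$ and $f(z)=v(z)\le Cw^s$.

Since $g$ has at most $1/\rho$ knots, c) follows.

For d), fix a bounded function $W$ supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,p$. Put $W_\ell=W(\cdot/\ell)/\ell$. Choose $L$ such that the Fourier transform of $W$ has modulus at most $1/2$ outside $[-L,L]$, and take $\ell=L/N$. By Parseval's identity,

$$\sum_{|k|>N}(2\pi k)^4|v_k|^2\le4\int(v''-W_\ell*v'')^2.$$

At points farther than $\ell$ from every knot, Taylor's formula bounds the integrand by $C\ell^{2s-4}$. The remaining points have measure at most $C\ell$, and there a) bounds the integrand by $Cw^{2s-4}$. ∎

**Proof of Theorem 3:** For $u\in\mathcal U(f)$, (11) gives $\int f''u''=\int(f^{(4)}-\theta(f))u$. The functions $u/f$ are dense in the centred subspace of $L^2(f\,dx)$, and $f^{(4)}-\theta(f)$ belongs to that subspace by (12). Hence $\sigma^2(f)$ equals (3).

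*The pilot.* Write $w=w_n$, so that $nw^{2s+1}=\log n$. An arc $B$ of length at most $2w$ has probability at most $2Mw$. Bernstein's inequality gives

$$\mathrm P\Big(\Big|Q_j(B)-\int_Bf\Big|>\sqrt{60M}\,w^{s+1}\Big)\le2n^{-4}.$$

We apply this to the at most $n^2$ such arcs with endpoints in $n^{-1}\mathbb Z$. Every arc of length at most $w$ lies between two of these (the smaller possibly empty) whose lengths differ by at most $4/n=o(w^{s+1})$. By the definition of the pilot and the triangle inequality, the pair $(f,\hat g_j)$ satisfies the assumption of Lemma 1, with $A=A(M)$, outside an event of probability at most $2n^{-2}$.

*Part a).* We condition on one half of the sample. Let $g$ be its pilot and $v=f-g$. Let $S$ be the other half, and write $\Delta\varphi=|S|^{-1}\sum_{i\in S}\varphi(X_i)-\int\varphi f$. Let $v_{[m]}$ be the Fourier partial sum of $v$ of order $m$. Substituting $e_k-g_k=(e_k-f_k)+v_k$ in (6) gives

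$$U(g,S)-\theta(v)=2\Delta\big(v_{[m]}^{(4)}\big)+U(f,S)-\theta(v-v_{[m]}).$$

The first term on the right has second moment at most $Cm^4\theta(v)/n$. The second is a degenerate U-statistic, whose kernel is the doubly centred version of $D(x-y)$, where $D=\sum_{|k|\le m}(2\pi k)^4e_k$. Its second moment is at most $Cn^{-2}\int D^2\le Cm^9/n^2$. Therefore

$$\mathrm E\big(U(g,S)-\theta(v)\big)^2\le C\Big(\frac{m^4\theta(v)}n+\frac{m^9}{n^2}+\theta(v-v_{[m]})^2\Big).\tag{14}$$

From (11) and the identity $\theta(f)=2\int g''f''-\theta(g)+\theta(v)$, we get

$$T(g,S)-\theta(f)-2\Delta f^{(4)}=-2\Delta v^{(4)}-2\sum_{z\in Z_g}J_g(z)f(z)+U(g,S)-\theta(v).$$

When Lemma 1 applies, the conditional second moment of the right-hand side is at most

$$C\Big(\frac{m^9}{n^2}+m^{8-4s}+\frac{w^{2s-8}}n+\frac{m^4w^{2s-4}}n+w^{4s-6}+\frac{w^{4s-8}}{m^2}\Big).\tag{15}$$

The first two terms are of order $r_n^2$. The other four, multiplied by $n^2$, are

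$$w^{-9}\log n,\qquad m^4w^{-5}\log n,\qquad w^{-8}\log^2n,\qquad m^{-2}w^{-10}\log^2n.$$

Each is $o(m^9)$, because $mw$ grows at least as fast as a positive power of $n$. So (15) is $O(r_n^2)$.

On the exceptional event, the conditional second moment is at most $C(1+m^4/n+m^9/n^2)\le C$. That event therefore contributes $O(n^{-2})=O(r_n^2)$. Combining the two halves,

$$T-\theta(f)=L_n+E_n,\qquad L_n=\frac2n\sum_{i=1}^n\big(f^{(4)}(X_i)-\theta(f)\big),\qquad \mathrm EE_n^2\le Cr_n^2.$$

Since $1/M\le\theta(f)\le M^2$, the function $t\mapsto\{\max(t,1/(2M))/\theta(f)\}^{-1/5}$ is Lipschitz, and it has a bounded second derivative near $\theta(f)$, uniformly in $f$. Thus

$$\Big|\frac{\hat h}{h^*(f)}-1+\frac{L_n+E_n}{5\theta(f)}\Big|\le C\min\big(|L_n+E_n|,|L_n+E_n|^2\big)\le C\big(L_n^2+|E_n|\big).$$

As $\mathrm EL_n^4\le Cn^{-2}$, part a) follows.

*Part b).* Let $\hat K(t)=\int_{\mathbb R} K(x)\cos(2\pi tx)\,dx$, $\mu_2=\int_{\mathbb R} x^2K(x)\,dx$ and $R_K=\int_{\mathbb R} K^2$, so that $c_K^5=R_K/\mu_2^2$. The exact MISE is

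$$\frac{R_K}{nh}+\sum_k\Big\{(1-\hat K(kh))^2-\frac{\hat K(kh)^2}{n}\Big\}|f_k|^2.$$

By (12), $\sum k^6|f_k|^2\le C$. Hölder's inequality and (F.3) then give $\sum_{k\ne0}|f_k|^2\ge c$. Since $c\min(t^2,1)\le1-\hat K(t)\le Ct^2$, the squared bias lies between $ch^4$ and $Ch^4$. Hence $h_{\rm MISE}(f)$ belongs to $H_n=[cn^{-1/5},Cn^{-1/5}]$, uniformly over the class.

Put $\Lambda(f)=h_{\rm MISE}(f)/h^*(f)$. Equating the derivative of the MISE to zero gives

$$\Lambda(f)^{-5}=1+\frac1{\theta(f)}\sum_{k\ne0}\gamma_k\big(h_{\rm MISE}(f)\big)|f_k|^2,\tag{16}$$

where

$$\gamma_k(h)=(2\pi k)^4\big(\omega(kh)-1\big)-\frac{k^2}{nh^2}\,\tilde\omega(kh),$$

$$\omega(t)=\frac{-2(1-\hat K(t))\hat K'(t)}{\mu_2^2(2\pi)^4t^3},\qquad \tilde\omega(t)=\frac{2\hat K(t)\hat K'(t)}{\mu_2^2\,t}.$$

The functions $\omega$ and $\tilde\omega$ are smooth and even, and $\omega(0)=1$. Since every derivative of $\hat K$ is bounded, we have $|\omega'(t)|\le C|t|$ and $|\tilde\omega(t)|+|t\tilde\omega'(t)|\le C$. It follows that

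$$|\gamma_k(h)|+h|\gamma_k'(h)|\le Cn^{-2/5}k^6,\qquad h\in H_n.$$

Let $g=\hat g_1$, $v=f-g$ and $V=\sum k^2|v_k|$. By (12),

$$\sum k^6\big||f_k|^2-|g_k|^2\big|+|\theta(f)-\theta(g)|\le CV.$$

In particular, $|h_{\rm MISE}(f)/h_{\rm MISE}(g)-1|\le C(V+|\Lambda(f)-\Lambda(g)|)$. Subtracting the equations (16) for $f$ and $g$, we obtain

$$|\Lambda(f)-\Lambda(g)|\le Cn^{-2/5}\big(V+|\Lambda(f)-\Lambda(g)|\big),$$

and so $|\Lambda(f)-\Lambda(g)|\le Cn^{-2/5}V$.

When Lemma 1 applies, we bound $V$ in three ranges. For $|k|\le1/w$ we use the Cauchy–Schwarz inequality and Lemma 1 a). On the dyadic blocks between $1/w$ and $n$ we use the same inequality and Lemma 1 d). Beyond $n$ we use (12). The result is

$$V\le C\big(w^{s-5/2}+w^{s-2}\log n+n^{-1}\big)\le Cw^{s-5/2}.$$

Finally, $\tilde h/h_{\rm MISE}(f)$ is the product of $\hat h/h^*(f)$ and $\Lambda(g)/\Lambda(f)$. Both factors are bounded, so the exceptional event contributes $O(n^{-2})$, and the stated bound follows. It is $o(n^{-1})$ because $(2s-5)/(2s+1)>1/5$. ∎

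**Proof of Theorem 4:** *Upper bounds.* For $f\in\mathcal N_n$, Lemma 1 applies with $g=f_0$, $w=\varepsilon_n^{1/s}$ and $A=1$. It shows that $\theta(f)\to\theta(f_0)$ uniformly on $\mathcal N_n$, and that

$$\frac52\,\theta(f)\sigma(f)\le\Big\{\int f\,\big(f_0^{(4)}-\theta(f_0)\big)^2\Big\}^{1/2}+C\varepsilon_n^{1-4/s}.$$

The first term on the right tends uniformly to $\frac52\theta(f_0)\sigma(f_0)$. If $f_0$ is a Bernoulli density, it is exactly zero, since $f_0^{(4)}=\theta(f_0)$ almost everywhere. Both upper bounds now follow from (8). The assertion about $\varepsilon_n=w_n^s$ uses $w_n^{2s-8}/n=o(r_n^2)$, which was shown after (15).

*Lower bound in a).* For fixed $u\in\mathcal U(f_0)$, the submodel of Theorem 1 a) is eventually contained in $\mathcal N_n$. We take the supremum over $u$, which is positive by Theorem 1 b).

*Lower bound in b).* Choose an interval $[x_0,x_0+\ell_0]$ on which $f_0>0$, and a nonzero $\phi\in C_c^\infty(]0,\ell_0[)$ with integral zero. For $N\in\mathbb N$, the functions

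$$u_j(x)=N^{-s}\phi\big(N(x-x_0)-j\ell_0\big),\qquad 0\le j<N,$$

have disjoint supports in this interval, and we extend them periodically. For $\xi\in\{-1,1\}^N$ put $f_{t,\xi}=f_0+t\sum_j\xi_ju_j$.

If $a>0$ is small enough, independently of $N$ and $\xi$, then for $0\le t\le a$ we have

$$f_{t,\xi}\in\mathcal F_s(M),\quad f_{t,\xi}\ge f_0/2,\quad \|f_{t,\xi}-f_0\|_\infty\le N^{-s},\quad \|f_{t,\xi}-f_0\|_{s,\mathbb R}\le1.$$

Since $f_0^{(4)}$ is constant, (11) gives $\int f_0''u_j''=0$. Hence

$$\theta(f_{t,\xi})=\theta(f_0)+t^2N^{4-2s}\int_{\mathbb R}(\phi'')^2.\tag{17}$$

First take $N=\lceil\varepsilon_n^{-1/s}\rceil$, fix $\xi$, and let $t$ range over $[a/2,a]$. In (9) we have $|\psi'|\ge cN^{4-2s}$ and $\bar I\le CN^{-2s}$, while $nN^{-2s}\ge c$. Therefore

$$R_n^2(\mathcal N_n)\ge cN^{8-2s}/n\ge c\,\varepsilon_n^{2-8/s}/n.$$

Next take $N=m$, so that $N^{-s}\le\varepsilon_n$, and $t=a$. We use the mixture argument of Ingster (1987) and Bickel and Ritov (1988). Let $\mathrm P_0$ be the law of the sample under $f_0$, and let $\mathrm P_1$ be the average over $\xi$ of its laws under $f_{a,\xi}$. Put $I_j=a^2\int u_j^2/f_0\le Ca^2m^{-2s-1}$. With $\xi,\xi'$ independent and uniformly distributed,

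$$\mathrm E_0\Big(\frac{d\mathrm P_1}{d\mathrm P_0}\Big)^2=\mathrm E_{\xi,\xi'}\Big(1+\sum_j\xi_j\xi_j'I_j\Big)^n\le\prod_j\cosh(nI_j)\le\exp\big(Ca^4n^2m^{-4s-1}\big)\le e^{Ca^4}.$$

For small $a$, the total variation distance between $\mathrm P_0$ and $\mathrm P_1$ is thus at most $1/2$.

By (17), all the densities $f_{a,\xi}$ have the same optimal bandwidth $h_1$, and $1-h_1/h^*(f_0)\ge cr_n$. Hence, for every real $x$,

$$(x/h^*(f_0)-1)^2+(x/h_1-1)^2\ge cr_n^2.$$

Substituting any selector for $x$ and integrating with respect to $\min(\mathrm P_0,\mathrm P_1)$ gives $R_n(\mathcal N_n)\ge cr_n$. ∎

**Proof of Theorem 5:** If $f_0$ is not a Bernoulli density, Theorem 1 gives $\liminf\sqrt nR_n(\mathcal A_n)>0$, since its submodels are eventually contained in $\mathcal A_n$.

Now let $f_0(x)=b(d(x-\mu))$, with zero set $Z$. Put $\varepsilon=w_n^s$, so that $n^{-1/2}\le\varepsilon\le n^{-2/5}$. For $f\in\mathcal A_n$ and $v=f-f_0$, (11) gives

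$$\theta(f)=\theta(f_0)-1440\,d^3\sum_{z\in Z}v(z)+\theta(v).\tag{18}$$

*Upper bound.* The function $v$ has no knots. The arguments for (13) and Lemma 1 d) therefore give $\theta(v)\le Cw_n^{2s-4}$ and $\theta(v-v_{[m]})\le Cm^{4-2s}$. The derivation of (14) uses only the boundedness of $f$. So, as in (15), $U(f_0,\{1,\dots,n\})$ estimates $\theta(v)$ with mean squared error $O(r_n^2)$.

With $W$ as in Lemma 1 and $\ell=\varepsilon^{1/2}$, we estimate $v(z)$ by

$$\frac1n\sum_{i=1}^nW_\ell(z-X_i)-W_\ell*f_0(z),$$

where differences are taken in $[-1/2,1/2[$. Since $f\le C(\ell^2+\varepsilon)$ within distance $\ell$ of $z$, the variance is at most $C\varepsilon^{1/2}/n$. The squared bias is at most $C\varepsilon^s$, which is of smaller order because $\varepsilon^{s-1/2}\le n^{-3/2}$.

We insert these estimators in (18), truncate the result from below at $\theta(f_0)/2$, and substitute it in (2). Since $\theta(f)\to\theta(f_0)$ uniformly on $\mathcal A_n$, this proves the upper bound.

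*Lower bound.* The densities $f_{a,\xi}$ with $N=m$ from the previous proof belong to $\mathcal A_n$. Hence $R_n(\mathcal A_n)\ge cr_n$.

Consider also $f_t=f_0+tu$, where $u(x)=\cos(2\pi d(x-\mu))$ and $\varepsilon/2\le t\le\varepsilon$. We have $f_t(x)\ge c\{t+\operatorname{dist}(x,Z)^2\}$. Therefore $f_t\in\mathcal A_n$ and $\int u^2/f_t\le C\varepsilon^{-1/2}$. By (18), the derivative of $\theta(f_t)$ with respect to $t$ is $-1440d^4+O(\varepsilon)$. Then (9) gives

$$R_n^2(\mathcal A_n)\ge\frac{c}{n\varepsilon^{-1/2}+\varepsilon^{-2}}\ge\frac{c\,\varepsilon^{1/2}}n.\qquad∎$$

**Proof of the assertion following (6):** Let $f=b$, let $g$ be uniform, let $S=\{1,\dots,n\}$, and let $m\ge1$ be arbitrary. Since $b_k=-720/(2\pi k)^4$ for $k\ne0$, the bias of $U(g,S)$ has exact order $m^{-3}$. This settles the case of bounded $m$.

By Hoeffding's decomposition, the variance is at least

$$2n^{-2}\big\{\mathrm ED(X_1-X_2)^2-2\,\mathrm E(D*b)(X_1)^2\big\}.$$

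The density $b*b$ of $X_1-X_2$ is bounded away from zero, and $\int(D*b)^2=2\cdot720^2m$. So the variance is at least $cm^9/n^2$ for large $m$. The mean squared error is then at least $c(m^{-6}+m^9/n^2)\ge cn^{-4/5}$. ∎
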